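# Reward-Agnostic Navigation without Explorability, at the Optimal Oracle-Efficient Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low inherent Bellman error is the usual condition for batch learning with linear value functions. Under it, Zanette et al. (2020b) showed how to explore in polynomial time before the reward is known. Their algorithm uses $\widetilde O(d^3H^5/\epsilon^2)$ episodes and needs every feature direction to be explorable. We replace explorability by a weaker boundedness condition on the feature map and reduce the leading term to $\widetilde O(d^2H^{11/3}/\epsilon^2)$. Our algorithm runs in polynomial time, allows stochastic transitions, and accesses actions only through an argmax oracle. We also show that, for $d\ge H$, this leading term is optimal up to logarithms among algorithms that make polynomially many oracle calls.

## 1 Introduction

An agent often has to gather experience before it knows which task it will face. We study how many episodes this takes when action values are linear in $d$ features, the horizon is $H$, and the agent must be computationally efficient. The rates in this section are for rewards in $[0,1]$.

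**Existing guarantees under Bellman completeness.** With a known task and low inherent Bellman error, $\widetilde O(d^2H^4/\epsilon^2)$ episodes suffice if computation is ignored (Zanette et al., 2020a). Efficient algorithms were later found for a constant number of actions (Golowich and Moitra, 2024a) and for deterministic transitions (Wu et al., 2025; Mhammedi et al., 2026). Recently, Fan (2026) handled stochastic transitions and arbitrary finite action sets under exact completeness. That algorithm uses $\widetilde O(d^{17}H^{13}B^{10}/\epsilon^2)$ episodes, where $B$ bounds the coefficients of bounded linear functions.

**Exploring before the reward is known.** FRANCIS (Zanette et al., 2020b) is efficient and uses $\widetilde O(d^3H^5/\epsilon^2)$ episodes. It requires that, for every unit direction, some policy's mean feature has a component at least $\nu$ along it, with $\epsilon$ small relative to $\nu$. Chen et al. (2022) removed this requirement with an inefficient algorithm that uses $\widetilde O(d^3H^8/\epsilon^2)$ episodes. For the smaller class of linear MDPs, the known rates are $\widetilde O(d^2H^5/\epsilon^2)$ (Wagenmaker et al., 2022) and $\widetilde O(d^2H^4/\epsilon^2)$ (Hu et al., 2023).

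**Contribution.** We prove two results.

1. A polynomial-time algorithm, IRIS, needs $\widetilde O(d^2H^{11/3}/\epsilon^2)$ episodes plus a term of order $1/\epsilon$. It requires no explorability, and $B$ does not appear in the leading term.
2. Every algorithm that makes polynomially many argmax calls while exploring needs $\widetilde\Omega(d^2H^{11/3}/\epsilon^2)$ episodes.

## 2 Preliminaries and Intuition

We consider an episodic MDP with horizon $H$, a fixed initial distribution, and transition operators $P_tf(s,a)=\mathbb E[f(s_{t+1})\mid s_t=s,a_t=a]$. Action sets may be infinite and may depend on the state. We assume that maxima over actions are attained measurably. Policies may be randomized and history dependent.

The features $\phi_t(s,a)$ have dimension $d_t\le d$; in the upper bound we write $d$ for every $d_t$. We abbreviate
$$\phi_t=\phi_t(s_t,a_t),\qquad \bar\phi_{\pi,t}=\mathbb E^\pi\phi_t,\qquad V_\theta(s)=\max_a\phi_t(s,a)^\top\theta .$$
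Unlabelled norms are Euclidean or spectral, $\|v\|_M^2=v^\top Mv$, and $\widehat{\mathbb E}$ is an empirical mean. Value functions vanish at step $H+1$.

At a visited state $s$, the learner may submit $\theta$ to an *argmax oracle*. The oracle returns a maximizer $a_\theta(s)$ and its feature, with ties broken by a fixed rule.

**Linear approximators.** As in Golowich and Moitra (2024a), we assume that for a known $B\ge1$ and all $t,s,a,\theta$,
$$\|\phi_t(s,a)\|\le1,\qquad \|\theta\|\le B\,\|\phi_t^\top\theta\|_\infty. \tag{1}$$
This condition involves only the feature map. Explorability with constant $\nu$ implies it with $B=1/\nu$. One-hot features satisfy it with $B=\sqrt d$, even if most states are unreachable.

A reward is *admissible* if $r_t=\phi_t^\top\theta^r_t$ and $|r_t|\le1/H$. This includes the class $\|\theta_t^r\|\le1/H$ in the main theorem of Zanette et al. (2020b).

**Inherent Bellman error.** Let
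$$\mathcal I=\max_t\ \sup_{\|\theta\|\le1}\ \min_{w}\|\phi_t^\top w-P_tV_\theta\|_\infty .$$
Zanette et al. also require $\|w\|\le1$, so our $\mathcal I$ is at most theirs. By homogeneity, $P_tV_\theta$ is within $\mathcal I\|\theta\|$ of a linear function in sup norm.

**Random signs as instruments.** Along any policy, the transition noise has total variance $O(1)$. However, the unknown reward decides where that variance lies. It may lie exactly on the episodes that are informative about a given direction.

To limit this effect, we draw a sign vector $z$, optimize a reward that is linear in $z$, and later correlate the temporal differences with $z$. Since $z$ is sub-Gaussian, no small set of episodes dominates the estimate in any direction.

A design that probes all steps together has error about $dH\sigma/\sqrt n$ on the steps with variance at most $\sigma^2$. There are $O(\sigma^{-2})$ other steps, and a separate design handles each with error about $d\sqrt{H/n}$. The two costs balance at $\sigma^2=H^{-1/3}$, which gives error $dH^{5/6}/\sqrt n$.

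## 3 Algorithm

For $\epsilon,\delta\in(0,1)$ and large absolute constants $c_1,C$, set
$$\Lambda=CdHB\ln\frac{2dHB}{\epsilon\delta},\quad \lambda=\Lambda^{-c_1},\quad \eta=\epsilon\lambda^8,\quad \bar\epsilon=\min(\epsilon,\lambda),$$
$$n_0=\lceil\lambda^{-2}/\eta\rceil,\qquad n_1=n_0+\lceil\epsilon^{-2}\rceil .$$
Two further parameters, $\beta$ and $K_1$, are polynomial in $\Lambda$ and are fixed in Section 5.

The algorithm maintains matrices $M_t$, initially $\eta^2I$, and a list of policies. The list initially holds the policy that always plays $a_0(s)$. Let $\mu$ be the uniform mixture of the list, and put
$$M_t'=M_t+\beta^2\eta^2I,\qquad N_t=M_t+\epsilon^2I,\qquad \psi_t=M_t^{-1/2}\phi_t/\|\phi_t\|_{M_t^{-1}},$$
with $0/0=0$. There are three subroutines.

**Test$(\pi)$.** Run $\pi$ for $n_0$ episodes. For each $t$ and each $v=\pm M_t^{-1/2}e_i$, compute $\phi=\phi_t(s_t,a_v(s_t))$ at the visited states. The test passes if $\widehat{\mathbb E}\|\phi\|_{M_t^{-1}}\le1$ for all $(t,v)$. Otherwise, choose a violating pair and:

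- add $\widehat{\mathbb E}[\phi\phi^\top/\|\phi\|_{M_t^{-1}}]$ to $M_t$;
- append the policy that follows $\pi$ before $t$, plays $a_v$ at $t$, and plays $a_0$ afterwards;
- restart the main algorithm, keeping the matrices and the list.

**Plan$(\bar\theta,q,\tau,R,n)$.** This routine takes $H$ batches of $n$ episodes of $\mu$ and optimizes the reward
$$\tilde r_t=\phi_t^\top q_t-P_tV_{\bar\theta_{t+1}}.$$
It returns vectors $\hat w_t$ and a policy $\hat\pi$. At step $t$, this policy draws $u\sim\mathcal N(0,\tau^2M_t^{-1})$ and plays $\hat a=a_{\hat w_t+u}(s)$. We associate with this draw the cost $\Omega_t=V_u(s)-\phi_t(s,\hat a)^\top u\ge0$.

For $t=H,\dots,1$, take a new batch. At each recorded state $s_j$ with $j>t$, simulate one draw of $\hat\pi_j$, obtaining a feature $\phi_j^+$ and a cost $\Omega_j$. Define
$$X_j(v)=\phi_j^\top(q_j-v_j)+\phi_{j+1}^{+\top}v_{j+1}-\Omega_{j+1}-V_{\bar\theta_{j+1}}(s_{j+1}),$$
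where the last three terms vanish for $j=H$. Solve the convex program
$$\min_{\|v_t\|,\dots,\|v_H\|\le3BHR}\ \max_{j\ge t}\big\|\widehat{\mathbb E}[\psi_jX_j(v)]\big\|$$
to accuracy $\lambda\tau$, and set $\hat w_t=v_t$.

Plan is called in four settings. The columns $\Delta$ and "bound" are used only in the analysis; the latter bounds $\eta R+\sqrt{R\Delta/n}$.

| Setting | $\tau$ | $R$ | $n$ | $\Delta$ | bound |
|---|---|---|---|---|---|
| cover | $1$ | $\Lambda^6/(\beta\eta)$ | $n_0$ | $\Lambda^6$ | $2\Lambda^6/\beta$ |
| design | $\lambda$ | $\sqrt d/(\lambda\epsilon)$ | $n_0$ | $\sqrt d/\lambda$ | $2\sqrt d\lambda^4$ |
| reference | $2K_1\Lambda^3\bar\epsilon$ | $\Lambda^3$ | $n_1$ | $\Lambda^3$ | $2\Lambda^3\bar\epsilon$ |
| final | $\lambda\epsilon$ | $\lambda^{-2}$ | $n_0$ | $\epsilon\lambda^{-2}$ | $2\lambda^3\epsilon$ |

*Table 1. Parameters of Plan.*

**Design$(G)$, for $G\subseteq[H]$.** A *design* is a randomized policy that first draws and records independent uniform signs $z_t\in\{\pm1\}^d$ for $t\in G$. Its matrices are $J_t=\mathbb E[N_t^{-1/2}\phi_tz_t^\top]$. Start from $\mu$, run independently of $z$, with estimates $\hat J_t=0$. Repeat the following at most $\lambda^{-3}$ times.

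1. From singular value decompositions $\hat J_t=U_t\Sigma_tO_t^\top$, form $\tilde J_t=U_t(\Sigma_t+\lambda I)O_t^\top$ and $A_t=\tilde J_t^{-\top}$.
2. Store fresh batches of $\mu$. The *candidate* design draws $z$, runs Plan on these batches, and executes the result. The call uses the design setting, with $\bar\theta=0$, $q_t=N_t^{-1/2}A_tz_t$ on $G$, and $q_t=0$ elsewhere.
3. Test the candidate. Estimate its matrices $J_t'$ by empirical means $\hat J_t'$ over $n_0$ new episodes.
4. If $\sum_{t\in G}\operatorname{tr}(\tilde J_t^{-1}\hat J_t')\le2d|G|$, return the current design and the matrices $A_t$. Otherwise, mix the candidate into the design, and $\hat J'$ into $\hat J$, with weight $\gamma=\lambda^2/(72d^3)$.

**Algorithm 1: IRIS (Instrumented Reward-agnostic exploration by Injecting Signs).**

*Exploration.*

1. Run Test$(\mu)$.
2. For every $p\in[H]$, $i\in[d]$ and sign, run Plan in the cover setting on fresh data. Use $\bar\theta=0$, $q_p=\pm\Lambda^6M_p'^{-1/2}e_i$, and $q_t=0$ for $t\ne p$. For every $j\in[H]$, test the policy that follows $\mu$ before step $j$ and $\hat\pi$ from step $j$ onward.
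3. Compute the joint design Design$([H])$ and the single-step designs Design$(\{t\})$.
4. Let $n$ be the smallest multiple of $H$ above $Hn_0+Cd^2H^{5/3}\ln(2H)\ln(2dH/\delta)/\epsilon^2$. Collect two batches of sizes $n_0$ and $n$ from the joint design, and $n/H$ episodes from each single-step design. Also collect separate data from $\mu$ for lines 5 and 8.

*Planning, given $\theta^r$ and with no further interaction.*

5. Run Plan in the reference setting with zero reference and $q=\theta^r$. Call its output vectors $\bar\theta_t$, and put $Y_t=r_t+V_{\bar\theta_{t+1}}(s_{t+1})-\phi_t^\top\bar\theta_t$.
6. Call step $t$ *light* if $\widehat{\mathbb E}Y_t^2\le2H^{-1/3}$ on the small joint batch, and *heavy* otherwise.
7. Set $\hat\xi_t=N_t^{-1/2}A_t\widehat{\mathbb E}[z_tY_t]$. For light $t$, use the joint design and its large batch. For heavy $t$, use Design$(\{t\})$ and its batch.
8. Return the policy of Plan in the final setting, with reference $\bar\theta$ and $q=\bar\theta+\hat\xi$.

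## 4 Main Result

**Theorem 1.** *There is an absolute constant $c$ with the following property. Assume (1) and $\mathcal I\le\epsilon\Lambda^{-c}$. Then IRIS explores for at most*
$$O\!\left(\frac{d^2H^{5/3}}{\epsilon^2}\ln(2H)\ln\frac{2dH}{\delta}\right)+\frac{\Lambda^c}{\epsilon}$$
*episodes. It uses $\mathrm{poly}(\Lambda/\epsilon)$ arithmetic operations and oracle calls. For each fixed admissible reward, with probability at least $1-\delta$, its output satisfies*
$$\mathbb E\,(V_1^\star-V_1^{\hat\pi})(s_1)\le\epsilon .$$

A union bound extends this to polynomially many rewards at a logarithmic cost. If the reward may be chosen after seeing the data, we have the following.

**Corollary 2.** *There is a polynomial $\Pi$ in $\Lambda$ such that, under (1) and $\mathcal I\le\epsilon/\Pi$, a polynomial-time variant of IRIS uses $\widetilde O(d^3H^2/\epsilon^2)+\Pi/\epsilon$ episodes. With probability at least $1-\delta$, it returns $\epsilon$-optimal policies for all admissible rewards simultaneously.*

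Call an algorithm *$T$-query* if, while exploring, it accesses the action sets only through at most $T$ oracle calls at visited states and plays only returned actions. Its planner is unrestricted and may inspect the whole feature map. IRIS is such an algorithm with polynomial $T$.

**Theorem 3.** *Let $L=\lceil\log_2(20T)\rceil$, $d\ge H\ge32L^3$ and $\epsilon\le1/(8\sqrt L)$. Suppose a $T$-query algorithm explores for at most $n$ episodes. Suppose also that it returns an $\epsilon$-optimal policy with probability at least $0.9$, for each admissible reward, on every MDP with $\mathcal I=0$ that satisfies (1) with $B=2H^{1/3}\sqrt d$. Then*
$$n=\Omega\!\left(\frac{d^2H^{5/3}}{L^4\epsilon^2}\right).$$

| Work | Reward-agnostic | Polynomial time | Further condition | Leading term $\times\,\epsilon^2$ |
|---|---|---|---|---|
| Zanette et al. (2020a) | no | no | none | $d^2H^4$ |
| Fan (2026) | no | yes | bounded $B$, finite actions | $d^{17}H^{13}B^{10}$ |
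| Zanette et al. (2020b) | yes | yes | explorability | $d^3H^5$ |
| Chen et al. (2022) | all rewards | no | none | $d^3H^8$ |
| Hu et al. (2023) | yes | yes | linear MDP | $d^2H^4$ |
| **Theorem 1** | yes | yes | bounded $B$ | $d^2H^{11/3}$ |
| **Corollary 2** | all rewards | yes | bounded $B$ | $d^3H^4$ |
| **Theorem 3** (lower bound) | yes | polynomial $T$ | $d\ge H$ | $d^2H^{11/3}$ |

*Table 2. Episodes for rewards in $[0,1]$, ignoring logarithms and misspecification. This scaling multiplies the leading terms of our theorems by $H^2$.*

**What does the improvement cost?** The leading term improves on FRANCIS by a factor $dH^{4/3}$, and the theorem applies when $\nu=0$. However, $c$ is large and we have not optimized it, so the gain appears only for small $\epsilon$. The tolerated Bellman error is still linear in $\epsilon$ up to logarithms, but its polynomial factor is worse than the $dH$ of FRANCIS. We also use our own planner in place of least-squares value iteration, and we assume that $\theta^r$ is given exactly.

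**What does the lower bound cover?** Its MDPs have zero Bellman error even in the unit-ball sense of Zanette et al. (2020b). Its rewards satisfy $|r_t|\le1/H$ but not $\|\theta^r_t\|\le1/H$. It therefore leaves open the optimal exponent for that smaller reward class, as well as for small action sets.

## 5 Technical Analysis

This section states the main lemmas; the appendices prove them. We write $x\lesssim y$ for $x\le\Lambda^ay$, where $a$ is an absolute constant *independent of $c_1$*. We choose $c_1$ after all such exponents, and $C$ last. Thus any quantity that is $\lesssim\lambda$ is smaller than each inverse power of $\Lambda$ that we need. We take $c$ large enough that $\mathcal I\le\lambda\eta$.

An event is *overwhelming* if it fails with probability $e^{-\Omega(\Lambda)}$. We use $\Lambda^{O(1)}$ such events, so they hold together with probability at least $1-\delta/2$.

### 5.1 What the tests certify

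Let $\chi_t(s)=\max_a\|\phi_t(s,a)\|_{M_t^{-1}}$. A policy $\pi$ is *tame* if $\mathbb E^\pi\chi_t(s_t)\le4d$ for all $t$.

**Lemma 4.** *The list never exceeds $\Lambda^2$ policies, and $\eta^2I\preceq M_t\preceq\Lambda^4I$. With overwhelming probability, every policy that passes a test is tame, and at all times*
$$\|v\|_{M_t}\le2\Lambda^2\big(\eta\|v\|+\mathbb E^\mu|\phi_t^\top v|\big)\quad\text{for all }v,t. \tag{2}$$

The update of $M_t$ is a form of $\ell_1$ Lewis weighting (Cohen and Peng, 2015). Working with first moments is what makes the preparatory cost of order $1/\epsilon$.

### 5.2 Analysis of the planner

For $u\sim\mathcal N(0,\tau^2M_t^{-1})$, define the smoothed maximum
$$\mathsf S_\tau Q(s)=\mathbb E_u\Big[\max_a\big(Q(s,a)+\phi_t(s,a)^\top u\big)-V_u(s)\Big].$$
Define $W_t$ by $\mathbb E_uV_u(s)=\tau W_t(s)$, so that $0\le W_t\le\sqrt d\,\chi_t$. Plan approximates the solution of
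$$\mathsf Q_t=\tilde r_t+P_t\mathsf S_\tau\mathsf Q_{t+1}.$$

A Markov policy $\pi$ is *$\Gamma$-stable* if
$$\mathbb E^\mu\big|\mathbb E^\pi[V_v(s_p)\mid s_j]\big|\le\Gamma\|v\|_{M_p}\quad\text{for all }j\le p\text{ and all }v .$$

**Lemma 5.** *There is an absolute constant $c_0$ such that the following holds for $\Gamma\ge1$ and $K=(\Lambda\Gamma)^{c_0}\le1/\lambda$. Suppose that $\mu$ is tame, $n\ge n_0$, $0<\tau\le\Delta\le R$, and*
$$\|q_t\|,\|\bar\theta_t\|\le R,\qquad \|q_t-\bar\theta_t\|_{M_t}\le\Delta,\qquad \eta R+\sqrt{R\Delta/n}\le\tau/K .$$
*Then there are vectors $w_t$ with $\|\mathsf Q_t-\phi_t^\top w_t\|_\infty\le\tau$. With overwhelming probability, if $\hat\pi$ and some policy greedy for $\bar\theta$ are $\Gamma$-stable, then*
$$\|\hat w_t-w_t\|_{M_t}\le\tau/\sqrt K,\qquad \mathbb E\,\mathsf S_\tau\mathsf Q_1(s_1)\le\mathbb E^{\hat\pi}\sum_t\tilde r_t+\tau .$$

As in Newton's method, errors at later steps enter only through their squares, so they do not compound. The convex program resembles the critic of Zanette et al. (2021). The use of Gaussian-perturbed policies under Bellman error follows Golowich and Moitra (2024b).

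### 5.3 Learning to navigate

Set $K_0=(4d\Lambda)^{c_0}$ and $\beta=2K_0\Lambda^6$.

**Lemma 6.** *With overwhelming probability, if lines 1 and 2 finish without a restart, then every policy satisfies*
$$|\bar\phi_{\pi,t}^\top v|\lesssim\|v\|_{M_t}\quad\text{for all }v,t. \tag{3}$$
*Moreover, every Markov policy is $\Gamma_1$-stable, where $\Gamma_1\lesssim1$ is a fixed power of $\Lambda$.*

The proof uses the gap between the exact and smoothed maxima. This is the support-function gap of Golowich and Moitra (2024a), and Fan (2026) also exploits the boundedness of its backup. Here we show that this backup lies in a known ellipsoid. By convexity, $2dH$ explicit rewards then certify coverage.

Set $K_1=(\Lambda\Gamma_1)^{c_0}$.

**Lemma 7.** *Assume the conclusions of Lemma 6, and those of Lemma 5 with $K=K_1$. Let $Q^\star,V^\star$ be optimal for $\tilde r$. Then the suboptimality of $\hat\pi$ for $\tilde r$ is $\lesssim\tau$, and every tame policy satisfies*
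$$\mathbb E^\pi|\phi_t^\top\hat w_t-Q_t^\star|+\mathbb E^\pi|V_{\hat w_t}-V_t^\star|\lesssim\tau .$$

### 5.4 Learning a design

For the output of Design$(G)$, put $D=d|G|$ and define a seminorm on $\mathbb R^D$ by
$$F_G(b)=\sup_{\pi,\pi'}\sum_{t\in G}(\bar\phi_{\pi,t}-\bar\phi_{\pi',t})^\top N_t^{-1/2}A_tb_t .$$

**Lemma 8.** *With overwhelming probability, Design$(G)$ either triggers a restart or returns a tame design with*
$$\|\tilde J_t-J_t\|\le2\lambda,\qquad\|\tilde J_t\|\le6d^{3/2},\qquad \mathbb E_zF_G(z)\le8D,\qquad F_G(b)\le12D\|b\| .$$

The routine maximizes a determinant, as in the construction of the $\ell$-position of a convex body (see Pisier, 1989). Width-based designs appear in Katz-Samuels et al. (2020). Estimation by correlating with a random perturbation goes back at least to Flaxman et al. (2005).

### 5.5 Correcting the reference

Line 5 is accurate only to $\epsilon$ times a polynomial factor. Line 7 removes this factor by estimating the Bellman residual, in the spirit of variance-reduced value iteration (Sidford et al., 2018). Let $\phi_t^\top\xi_t$ be a best sup-norm approximation to $\mathbb E[Y_t\mid s_t,a_t]$.

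**Lemma 9.** *Apart from overwhelming events failing, the following holds with probability at least $1-\delta/2$:*
$$\|\hat\xi_t\|_{N_t}\lesssim\epsilon/\lambda,\qquad \sup_{\pi,\pi'}\sum_t(\bar\phi_{\pi,t}-\bar\phi_{\pi',t})^\top(\hat\xi_t-\xi_t)\le\epsilon/2 .$$

**Proof of Theorem 1.** Lemma 9 and $\|\bar\theta_t\|\lesssim1$ verify the hypotheses of Lemma 5 in the final setting. By Lemma 7, the output has suboptimality $\lesssim\lambda\epsilon$ for the reward
$$\tilde r_t=\phi_t^\top(\bar\theta_t+\hat\xi_t)-P_tV_{\bar\theta_{t+1}} .$$
This reward is within $\mathcal I\|\bar\theta_{t+1}\|\lesssim\lambda\epsilon$ of $r_t+\phi_t^\top(\hat\xi_t-\xi_t)$. By Lemma 9, the suboptimality for $r$ is at most $\epsilon/2$ plus a term $\lesssim\lambda\epsilon$. It is therefore at most $\epsilon$.

Lines 1–3 are run at most $\Lambda^2$ times, and each run uses $\Lambda^{O(1)}$ batches of size $n_0$. Line 4 uses $O(n+Hn_1)$ episodes. This gives the episode bound.

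The computation consists of polynomially many oracle calls, matrix factorizations and second-order cone programs. Executing a listed policy follows a chain of at most $\Lambda^2$ earlier policies, so it also takes polynomial time. ∎

## 6 Discussion

In the regime of Theorem 3 and for polynomially small $\epsilon$, our bounds determine the oracle-efficient complexity of reward-agnostic exploration up to logarithms. It remains open whether the lower-order term can be made small, and whether the same leading term can be reached with Bellman error as large as $\epsilon/(dH)$.

## 7 Broader Impact

The results are mathematical statements about sample complexity, and we do not foresee a direct effect on deployed systems.

## A Preliminaries

### A.1 Concentration

We use two known inequalities, always conditionally on everything fixed before the batch in question is used.

*Vector Bernstein inequality* (Pinelis, 1994). For $n$ i.i.d. Euclidean vectors with $\|X\|\le R$ and $\mathbb E\|X\|\le s$, with overwhelming probability,
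$$\|\widehat{\mathbb E}X-\mathbb EX\|\lesssim\sqrt{Rs/n}+R/n. \tag{4}$$

*Bousquet's inequality* (Bousquet, 2002). Let $Z=\sup_f\widehat{\mathbb E}f$ over a separable class of centered functions with $|f|\le b$ and variance at most $v$. With probability at least $1-e^{-x}$,
$$Z\le2\mathbb EZ+\sqrt{2vx/n}+2bx/n. \tag{5}$$

### A.2 Smoothing

**Lemma 10.** *Suppose $\|Q-\phi_t^\top w\|_\infty\le\zeta$. Let $\hat a=a_{\hat w+u}(s)$, with cost $\Omega$, and write $M=M_t$.*

(a) *The operator $\mathsf S_\tau$ is convex and nonexpansive in sup norm, $\mathsf S_\tau0=0$, and*
$$\max_aQ-\tau W_t\le\mathsf S_\tau Q\le\max_aQ .$$

(b) *We have* $\ 0\le\mathsf S_\tau Q(s)-\mathbb E_u[Q(s,\hat a)-\Omega]\le\|\hat w-w\|_M^2W_t(s)/\tau+2\zeta$.

(c) *The function $P_{t-1}\mathsf S_\tau Q$ is within $\zeta+\mathcal I(\|w\|+2\tau\sqrt d/\eta)$ of a linear function.*

(d) *If $k(s)=\mathbb E_u\phi_t(s,\hat a)^\top e$, then $P_{t-1}k$ is within $\mathcal I(\|\hat w\|/\tau+\sqrt d/\eta)\|e\|_M$ of a linear function.*

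*Parts (a) and (c) also hold for $\tau=0$.*

*Proof.* (a) The first three properties are immediate. The upper bound is subadditivity of the maximum. For the lower bound, insert a maximizer of $Q$ and use $\mathbb Eu=0$.

(b) Nonnegativity holds because $\hat a$ is one of the actions in the maximum. Replacing $Q$ by $\phi_t^\top w$ costs at most $2\zeta$. Since $\hat a$ is optimal for $\hat w+u$, the remaining quantity satisfies
$$\mathbb E_u\big[V_{w+u}(s)-\phi_t(s,\hat a)^\top(w+u)\big]\le\mathbb E_u\big[(\phi_t(s,a_{w+u})-\phi_t(s,a_{\hat w+u}))^\top(w-\hat w)\big].$$
The right side compares the means of one function under two Gaussians. Their total variation distance is at most $\|w-\hat w\|_M/(\tau\sqrt{2\pi})$.

Any two features $\phi,\phi'$ at $s$ satisfy $\|\phi-\phi'\|_{M^{-1}}\le\sqrt{2\pi}\,W_t(s)$, as one sees by restricting the maximum in $W_t$ to them. So the function ranges over an interval of length at most $\sqrt{2\pi}\,W_t(s)\|w-\hat w\|_M$. Multiplying the two bounds proves (b).

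(c) Distance to the linear functions is a seminorm. Apply it to $\mathbb E_uP_{t-1}(V_{w+u}-V_u)$ and use $\mathbb E\|u\|^2\le\tau^2d/\eta^2$.

(d) The gradient of $\theta\mapsto V_\theta(s)$ is $\phi_t(s,a_\theta)$ almost everywhere. Gaussian integration by parts gives
$$k(s)=\tau^{-2}\,\mathbb E_u[V_{\hat w+u}(s)\,u^\top Me].$$
The distance is therefore at most $\mathcal I\tau^{-2}\mathbb E[\|\hat w+u\|\,|u^\top Me|]$. Cauchy–Schwarz finishes the proof. ∎

### A.3 Proof of Lemma 4

A failed test multiplies $\det M_t$ by at least $1+\widehat{\mathbb E}\|\phi\|_{M_t^{-1}}>2$. Since $(\phi^\top v)^2/\|\phi\|_{M_t^{-1}}\le|\phi^\top v|\,\|v\|_{M_t}$, it increases $\|v\|_{M_t}$ by at most $\widehat{\mathbb E}|\phi^\top v|\le\|v\|$.

After $m$ failures we thus have $M_t\preceq(m+1)^2I$ and $2^m\le((m+1)/\eta)^{2dH}$. For large $C$, this forces $m+1\le\Lambda^2$.

Apply the multiplicative Chernoff bound on an $\eta/6$-net of the unit sphere. With overwhelming probability, every tested batch satisfies
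$$\widehat{\mathbb E}|\phi^\top v|\le2\,\mathbb E|\phi^\top v|+\eta\|v\|\quad\text{for all }v .$$
Summing over the updates gives (2), because each appended policy has weight at least $\Lambda^{-2}$ in $\mu$.

If a test passes, apply (4) with $R=1/\eta$. Each of the $2d$ tested quantities at step $t$ then has mean at most $2$. Their sum dominates $\chi_t$, because each coordinate of $M_t^{-1/2}\phi_t(s,a)$ is maximized and minimized by tested actions. Hence the policy is tame. ∎

## B Analysis of the Planner

We prove Lemma 5. In this appendix, $\lesssim$ hides a power of $\Lambda\Gamma$ whose exponent is independent of $c_0$ and $c_1$.

We first record two facts. Since $-V_{-v}\le\phi_p^\top v\le V_v$, a $\Gamma$-stable policy satisfies
$$\mathbb E^\mu\big|\mathbb E^\pi[\phi_p^\top v\mid s_j]\big|\le2\Gamma\|v\|_{M_p},\qquad\mathbb E^\mu\mathbb E^\pi[W_p\mid s_j]\le\Gamma\sqrt d. \tag{6}$$
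Next, Cauchy–Schwarz and tameness give
$$(\mathbb E^\mu|\phi_j^\top f|)^2\le4d\,\mathbb E^\mu\frac{(\phi_j^\top f)^2}{\|\phi_j\|_{M_j^{-1}}}\le4d\,\|f\|_{M_j}\big\|\mathbb E^\mu[\psi_j\phi_j^\top f]\big\| .$$
Together with (2), this yields
$$\|f\|_{M_j}\lesssim\eta\|f\|+\big\|\mathbb E^\mu[\psi_j\phi_j^\top f]\big\|. \tag{7}$$

**Step 0: approximate linearity.** We have $|\mathsf Q_t|\le2HR$, and $\tilde r_t$ is within $\mathcal IR$ of a linear function. Suppose $\mathsf Q_{t+1}$ is within $\zeta_{t+1}\le R$ of $\phi_{t+1}^\top w_{t+1}$. Then $\|w_{t+1}\|\le3BHR$ by (1), and Lemma 10(c) gives
$$\zeta_t\le\zeta_{t+1}+\mathcal I(4BHR+2\tau\sqrt d/\eta).$$
By induction, $\|w_t\|\le3BHR$ and
$$\zeta_t\le\zeta:=H\lambda(4BH\eta R+2\tau\sqrt d)\le R. \tag{8}$$
This step needs only $0\le\tau\le R$ and $\|q_t\|,\|\bar\theta_t\|\le R$. Under the hypotheses of the lemma, $\zeta\lesssim\tau/K$.

Now fix $t$, and assume inductively that $\|\hat w_j-w_j\|_{M_j}\le\tau/\sqrt K$ for all $j>t$. For these $j$, put
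$$\ell_j=\mathsf S_\tau\mathsf Q_j-\mathbb E_u[\mathsf Q_j(\cdot,\hat a)-\Omega_j].$$
Lemma 10(b) gives
$$0\le\ell_j\le\tau W_j/K+2\zeta. \tag{9}$$

**Step 1: the target is close to the reference.** The function $Z_j=\mathsf Q_j-\phi_j^\top\bar\theta_j$ satisfies
$$Z_j=\phi_j^\top(q_j-\bar\theta_j)+P_j\big(\mathsf S_\tau\mathsf Q_{j+1}-V_{\bar\theta_{j+1}}\big).$$
For any action $\bar a$ that is greedy for $\bar\theta_j$, and $j>t$,
$$Z_j(s,\bar a)-\tau W_j(s)\ \le\ \mathsf S_\tau\mathsf Q_j(s)-V_{\bar\theta_j}(s)\ \le\ \mathbb E_uZ_j(s,\hat a)+\ell_j(s).$$
Unroll the lower bound along the stable greedy policy, and the upper bound along $\hat\pi$. By (6), (9) and tameness, $\mathbb E^\mu|Z_j|\lesssim\Delta$ for $j\ge t$. Then (2) gives $\|w_j-\bar\theta_j\|_{M_j}\lesssim\Delta$.

**Step 2: the target nearly solves the program.** Given $(s_j,a_j)$, the mean of $X_j(w)$ is within $2\zeta$ of $-P_j\ell_{j+1}$. Hence $\|\mathbb E[\psi_jX_j(w)]\|\lesssim\tau/K$. We can also write
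$$X_j(w)=\phi_j^\top(q_j-w_j)+\phi_{j+1}^{+\top}(w_{j+1}-\hat w_{j+1})+\big(V_{\hat w_{j+1}+u}-V_u-V_{\bar\theta_{j+1}}\big)(s_{j+1}).$$
Since $|V_{\hat w+u}-V_u|\le\|\hat w\|$, we have $|X_j(w)|\lesssim R$. Since $|V_\theta-V_{\theta'}|\le\chi\,\|\theta-\theta'\|_M$, Step 1 and tameness give $\mathbb E|X_j(w)|\lesssim\Delta$.

By (4), the objective at the feasible point $w$ is $\lesssim\tau/K$. So, for the computed solution $v$ and $e_j=v_j-w_j$,
$$\big\|\widehat{\mathbb E}[\psi_j(\phi_j^\top e_j-\phi_{j+1}^{+\top}e_{j+1})]\big\|\lesssim\tau/K\qquad(j\ge t). \tag{10}$$

**Step 3: the computed solution is close to the target.** Put $\mathcal E=\max_{j\ge t}\|e_j\|_{M_j}$. The random matrices $\psi_j\phi_j^\top M_j^{-1/2}$ and $\psi_j\phi_{j+1}^{+\top}M_{j+1}^{-1/2}$ have Frobenius norm at most $1/\eta$, with mean norm at most $4d$. By (4), their empirical means have error $\lesssim\lambda\le1/K$. Thus the population version of the left side of (10) is $\lesssim(\tau+\mathcal E)/K$.

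Let $k_{j+1}(s)=\mathbb E_u\phi_{j+1}(s,\hat a)^\top e_{j+1}$. By Lemma 10(d) and (1), there is a vector $f_j$ with
$$\|\phi_j^\top e_j-P_jk_{j+1}-\phi_j^\top f_j\|_\infty\lesssim\mathcal E/K,\qquad\|f_j\|\lesssim R+\mathcal E/K .$$
Inequality (7) now gives $\|f_j\|_{M_j}\lesssim(\tau+\mathcal E)/K$. Unrolling the recursion gives
$$\Big\|\phi_j^\top e_j-\mathbb E^{\hat\pi}\Big[\sum_{p\ge j}\phi_p^\top f_p\ \Big|\ s_j,a_j\Big]\Big\|_\infty\lesssim\mathcal E/K .$$
By (6) and (2), we obtain $\mathcal E\le(\Lambda\Gamma)^a(\tau+\mathcal E)/K$, where $a$ is an absolute constant that does not depend on $t$. For $c_0\ge2a+2$, this implies $\mathcal E\le\tau/\sqrt K$ and closes the induction.

Finally, telescoping the definition of $\ell_t$ gives
$$\mathbb E\,\mathsf S_\tau\mathsf Q_1(s_1)=\mathbb E^{\hat\pi}\sum_t(\tilde r_t-\Omega_t+\ell_t).$$
The value bound follows from $\Omega_t\ge0$, (6) and (9), after increasing $c_0$ if necessary. ∎

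## C Analysis of IRIS

### C.1 Learning to navigate

**Proof of Lemma 6.** For $q\in\mathbb R^{dH}$, let $\mathcal V(q)=\mathbb E\,\mathsf S_1\mathsf Q_1(s_1)$ be the smoothed value of the reward $(\phi_t^\top q_t)_t$. Since $\mathsf S_1$ is convex and monotone, $\mathcal V$ is convex.

In line 2, the passed tests make $\hat\pi$ $4d$-stable, and every policy is greedy for $\bar\theta=0$. Table 1 verifies the remaining hypotheses of Lemma 5 with $K=K_0$. Thus $\mathcal V(q)\le4d\Lambda^6+1$ for each of the $2dH$ rewards in that line. By convexity and $H\sqrt d\le\Lambda$,
$$\mathcal V(q)\le4d\Lambda^6+1\quad\text{whenever }\max_t\|q_t\|_{M_t'}\le\Lambda^5. \tag{11}$$

Fix $p$ and $v$ with $\|v\|_{M'_p}\le1$, so that $\|v\|\le\varrho:=1/(\beta\eta)$. Let $Q^\star$ be optimal for the reward $r$ that pays $\phi_p^\top v$ at step $p$ and zero elsewhere. Put $b_t=V_t^\star-\mathsf S_1Q_t^\star$. Lemma 10(a) gives
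$$0\le b_t\le\min(W_t,2\varrho),\qquad Q^\star_t=(r_t+P_tb_{t+1})+P_t\mathsf S_1Q^\star_{t+1}.$$
In other words, $Q^\star$ solves the smoothed problem with reward $r_t+P_tb_{t+1}$.

For $t<p$, apply (8) with $\tau=0$, followed by Lemma 10(c) with $\tau=0$ and $\tau=1$. This shows that $P_tb_{t+1}$ is at distance $\lesssim\lambda$, hence at most $1/H$, from some $\phi_t^\top q_t$. Therefore
$$\|q_t\|\le3B\varrho,\qquad\mathbb E^\mu|\phi_t^\top q_t|\le\mathbb E^\mu W_{t+1}+1\le5d^{3/2}.$$
By (2),
$$\|q_t\|_{M'_t}\le2\Lambda^2(3B+5d^{3/2})+3B\le\Lambda^5 .$$
This bound does not depend on $\beta$, so the choice of parameters is not circular.

Set $q_p=v$, and $q_t=0$ for $t>p$. Then (11) gives
$$\sup_\pi\bar\phi_{\pi,p}^\top v\le\mathbb EW_1+\mathcal V(q)+1\lesssim1 .$$
Since $M_p'\preceq(1+\beta^2)M_p$, this proves (3).

For stability, let $U^+(s_j)$ and $U^-(s_j)$ be the largest and smallest values of $\mathbb E^\pi[\phi_p^\top v\mid s_j]$ over policies. Following $\mu$ and switching at step $j$ defines a policy, so (3) gives $\mathbb E^\mu(U^+-U^-)\lesssim\|v\|_{M_p}$.

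Both $\mathbb E^\pi[V_v(s_p)\mid s_j]$ and $\mathbb E^\mu[\phi_p^\top v\mid s_j]$ lie in $[U^-,U^+]$. The latter has mean absolute value at most $4d\|v\|_{M_p}$. The triangle inequality proves stability. ∎

**Proof of Lemma 7.** By (3), $\mathbb E^\pi W_p\lesssim1$ for every policy. Lemma 10(a) and backward induction give
$$0\le Q_t^\star-\mathsf Q_t\le\tau\,\mathbb E^{\pi^\star}\Big[\sum_{p>t}W_p\ \Big|\ s_t,a_t\Big].$$
So $\mathbb E^\pi\max_a(Q_t^\star-\mathsf Q_t)(s_t,a)\lesssim\tau$ for every $\pi$. In particular, $\mathbb E(V_1^\star-\mathsf S_\tau\mathsf Q_1)\lesssim\tau$. Both claims now follow from Lemma 5, which also gives $|\phi_t^\top\hat w_t-\mathsf Q_t|\le\tau(\chi_t+1)$. ∎

### C.2 Learning a design

**Proof of Lemma 8.** Mixtures of tame policies are tame. For a tame candidate, $N_t^{-1/2}\phi_tz_t^\top$ has Frobenius norm at most $\sqrt d/\epsilon$, with mean norm at most $4d^{3/2}$. By (4), $\|\hat J_t'-J_t'\|\le\lambda$. Mixing preserves these bounds, which proves the first two claims.

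*Termination.* Define $\Psi=\sum_{t,i}\ln(\sigma_i(\hat J_t)+\lambda)$, where $\sigma_i$ denotes a singular value. It lies between $D\ln\lambda$ and $D\ln(6d^{3/2})$.

Let $X$ be block diagonal with blocks $\tilde J_t^{-1}\hat J'_t$, so that $\|X-I\|\le6d^{3/2}/\lambda$. The updated $\hat J_t$ differs from $(1-\gamma)\tilde J_t+\gamma\hat J_t'$ by at most $\lambda$ in norm. By Weyl's inequality, an update therefore increases $\Psi$ by at least
$$\ln|\det(I+\gamma(X-I))|\ge\gamma(\operatorname{tr}X-D)-\gamma^2D\|X-I\|^2\ge\gamma D/2 .$$
Here we applied $\ln|1+x|\ge\operatorname{Re}x-|x|^2$, valid for complex $|x|\le1/2$, to the eigenvalues. Hence the stopping rule is met within $\lambda^{-3}$ iterations.

*Width.* For each $z$, Table 1 and Lemma 7 show that the candidate's planner has suboptimality $\lesssim\lambda$ with overwhelming probability. By Markov's inequality, with overwhelming probability over the stored data, its conditional failure probability over $z$ and its internal draws is $e^{-\Omega(\Lambda)}$. By (3), the loss on a failure is $\lesssim1/\lambda$. Its mean suboptimality is therefore at most $1$.

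The candidate's mean return is $\sum_t\operatorname{tr}(\tilde J_t^{-1}J_t')$. At termination, this gives
$$\mathbb E_z\sup_\pi\sum_{t\in G}\bar\phi_{\pi,t}^\top N_t^{-1/2}A_tz_t\le2D+D+1\le4D .$$
Since $z$ is symmetric, $\mathbb EF_G(z)\le8D$.

Finally, write $F_G(b)=\sup_{y\in\mathcal Y}|y^\top b|$. Khintchine's inequality gives $\|y\|\le\sqrt2\,\mathbb E|y^\top z|\le12D$ for every $y\in\mathcal Y$. ∎

### C.3 Variance bounds

Fix an admissible reward. Put $Y_t^\star=V^\star_{t+1}(s_{t+1})-P_tV_{t+1}^\star(s_t,a_t)$, so that $|Y_t^\star|\le2$.

**Lemma 11.** *Under the joint design, let $\sigma_t^2=\mathbb E(Y_t^\star)^2$. Then $\sum_t\sigma_t^2\le13$, and for every unit vector $y$,*
$$\mathbb E[(y^\top z_t)^2(Y_t^\star)^2]\le2\ln(2H)\,\sigma_t^2+8/H. \tag{12}$$

*Proof.* The first claim is a standard total-variance bound. Put $U_t=1+V_t^\star\in[0,2]$ and $g_t=V_t^\star-Q_t^\star\ge0$. Since $P_tU_{t+1}=U_t-g_t-r_t$,
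$$\sigma_t^2=\mathbb EU_{t+1}^2-\mathbb E(P_tU_{t+1})^2\le\mathbb EU_{t+1}^2-\mathbb EU_t^2+4(\mathbb Eg_t+1/H).$$
The sum $\sum_t\mathbb Eg_t$ is the suboptimality of the design, which is at most $2$. Summing over $t$ proves the claim.

For $x=2\ln(2H)$, the left side of (12) is at most $x\sigma_t^2+4\,\mathbb E((y^\top z_t)^2-x)_+$. By Hoeffding's inequality, the last expectation is at most $4e^{-x/2}=2/H$. ∎

**Lemma 12.** *Let $X\in\mathbb R^D$ be centered, with $\|X\|\le2\sqrt D$ and covariance at most $\sigma^2I$, where $\sigma^2\ge1/H$. Take $n'\ge n_0$ independent copies and $1\le x\le\Lambda$. With probability at least $1-e^{-x}$,*
$$F_G(\widehat{\mathbb E}X)=O\Big(D\sigma\sqrt{(x+\ln 2D)/n'}\Big).$$

*Proof.* Let $g$ be a standard Gaussian vector. Conditioning on the absolute values of its coordinates and using the contraction principle gives
$$\mathbb EF_G(g)\le\mathbb E\|g\|_\infty\cdot\mathbb EF_G(z)=O(D\sqrt{\ln2D}).$$

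Let $\hat\Sigma=\widehat{\mathbb E}XX^\top$. Then $\mathbb E\|\hat\Sigma\|\le\sigma^2+4D/\sqrt{n'}\le2\sigma^2$. Symmetrize the empirical mean with Gaussian multipliers. Given the sample, the symmetrized mean is Gaussian with covariance $\hat\Sigma/n'\preceq\|\hat\Sigma\|I/n'$. Hence
$$\mathbb EF_G(\widehat{\mathbb E}X)\le\sqrt{2\pi}\;\mathbb E\sqrt{\|\hat\Sigma\|/n'}\cdot\mathbb EF_G(g)=O\big(D\sigma\sqrt{\ln(2D)/n'}\big).$$
Now apply (5) with $v=144D^2\sigma^2$ and $b=24D^{3/2}$. Its last term is dominated because $n'\ge DH\Lambda$. ∎

### C.4 Solution reconstruction

**Proof of Lemma 9.** We have $\|\theta_t^r\|\le B$ and $\|\theta_t^r\|_{M_t}\le\Lambda^3$. So Lemma 7 applies to line 5. It gives
$$|Y_t|\lesssim1,\qquad \mathbb E^\pi|Y_t-Y_t^\star|\lesssim\bar\epsilon\quad\text{for every tame }\pi. \tag{13}$$
The function $\phi_t^\top\xi_t$ is within $\mathcal I\|\bar\theta_{t+1}\|\lesssim\lambda\epsilon$ of $\mathbb E[Y_t-Y_t^\star\mid s_t,a_t]$. Thus (1) gives $\|\xi_t\|\lesssim1$, and (2) gives $\|\xi_t\|_{N_t}\lesssim\epsilon$.

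*Error decomposition.* For the design used at step $t$, the identity $A_t\tilde J_t^\top=I$ gives
$$\hat\xi_t-\xi_t=N_t^{-1/2}A_t\big(\widehat{\mathbb E}[z_tY_t^\star]+h_t\big),$$
where
$$h_t=(\widehat{\mathbb E}-\mathbb E)[z_t(Y_t-Y_t^\star)]+\mathbb E[z_t(Y_t-\phi_t^\top\xi_t)]+(J_t-\tilde J_t)^\top N_t^{1/2}\xi_t .$$
By (4) and (13), the first term has norm $\lesssim\sqrt{\epsilon/n_0}+1/n_0\lesssim\lambda\epsilon$. The second has norm $\lesssim\lambda\epsilon$ by the definition of $\xi_t$. The third has norm $\lesssim\lambda\epsilon$ by Lemma 8.

By the Lipschitz bound on $F_G$, the vectors $h_t$ therefore contribute $\lesssim\lambda\epsilon$ to the supremum in the lemma. Also, (4) gives $\|\widehat{\mathbb E}[z_tY_t^\star]\|\lesssim\epsilon$. Since $\|A_t\|\le1/\lambda$, we obtain $\|\hat\xi_t\|_{N_t}\lesssim\epsilon/\lambda$.

*Classification.* By (4) and (13), the statistic in line 6 differs from $\sigma_t^2$ by $\lesssim\lambda$, hence by at most $H^{-1/3}$. Light steps therefore have $\sigma_t^2\le3H^{-1/3}$, and heavy steps have $\sigma_t^2>H^{-1/3}$. By Lemma 11, there are at most $13H^{1/3}$ heavy steps. Given the designs, the classification is independent of the batches used in line 7.

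*Light steps.* Let $X\in\mathbb R^{dH}$ have blocks $z_tY_t^\star$ at light steps and zero blocks elsewhere. Given $z$, the variables $Y_t^\star$ are martingale differences. So $X$ is centered and its covariance is block diagonal. By (12), this covariance is at most $O(H^{-1/3}\ln2H)\,I$. Lemma 12 with $x=\ln(4H/\delta)$ gives
$$F_{[H]}(\widehat{\mathbb E}X)=O\Big(dH^{5/6}\sqrt{\ln(2H)\ln(2dH/\delta)/n}\Big).$$

*Heavy steps.* Apply Lemma 12 to each heavy step with $D=d$, $\sigma=2$, $n'=n/H$ and the same $x$. This gives
$$\sum_{t\text{ heavy}}F_{\{t\}}\big(\widehat{\mathbb E}[z_tY_t^\star]\big)=O\Big(H^{1/3}\cdot d\sqrt{H\ln(2dH/\delta)/n}\Big).$$

These bounds fail with total probability at most $\delta/2$. For large $C$, their sum is at most $\epsilon/4$. Adding the contribution of the $h_t$ proves the lemma. ∎

**Proof of Corollary 2.** Round each $\theta_t^r/2$ to a fixed grid, with Euclidean error at most $\epsilon/(8H)$. The rounded reward is admissible, and an $\epsilon/4$-optimal policy for it is $\epsilon$-optimal for $r$. The set $\mathcal R$ of rounded rewards has $\ln|\mathcal R|=\widetilde O(dH)$.

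Run IRIS at accuracy $\epsilon/4$ with three changes. Replace $\delta$ by $\delta/|\mathcal R|$ in the definition of $\Lambda$, declare every step light, and take $n=Hn_0+\widetilde O(d^3H^2/\epsilon^2)$. Draw the planner's randomness once, in advance. All overwhelming events then hold for all of $\mathcal R$. It remains to replace the use of Lemma 12.

The variable $Y_t^\star$ depends on the reward only through $V_{t+1}^\star$. By (8) with $\tau=0$ and $R=B$, each such function is within $\eta/4$ of some $V_w$ with $\|w\|\le3B^2H$. These functions therefore have an internal $\eta$-net in sup norm of log-cardinality $\widetilde O(d)$.

Apply the scalar Bernstein inequality with (12), over this net and a $1/2$-net of the unit sphere. With probability at least $1-\delta/2$, for all rewards and steps,
$$\big\|\widehat{\mathbb E}[z_tY_t^\star]\big\|\le\widetilde O\Big(\sqrt{d(\sigma_t^2+1/H)/n}\Big)+2\sqrt d\,\eta .$$
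By Lemma 11, the stacked vector has norm $\widetilde O(\sqrt{d/n}+\sqrt{dH}\,\eta)$. By Lemma 8, its $F_{[H]}$-seminorm is at most $12dH$ times this norm. That is at most $\epsilon/16$ for the stated $n$, and the rest of the proof is unchanged. ∎

## D Lower Bound

We prove Theorem 3. The reward will depend on a hidden set of $k\approx H^{1/3}$ steps. One initial action is useful at all of these steps, but the oracle is unlikely to reveal it during exploration.

Put
$$k=\lfloor(H/4)^{1/3}\rfloor\ge2L,\qquad m=k^3,\qquad d'=d-m\ge d/2,$$
$$\gamma=\frac1{2\sqrt L},\qquad \kappa=\frac{H-m-1}{LH}\ge\frac1{2L},\qquad \alpha=\frac{2\epsilon}{\kappa\gamma k}\le\frac{8\epsilon L^{3/2}}k\le\frac12 .$$

**Construction.** An instance is specified by a $k$-element set $S\subset[m]$ and vectors $\omega_1,\dots,\omega_m\in\{\pm\alpha/\sqrt{d'}\}^{d'}$. We draw all of them uniformly and independently. Number the steps from $0$, and let the state record the history.

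At step $0$ the agent chooses a vector $a\in\mathbb R^m_{\ge0}$ from the following set:

- the *ordinary* actions, which satisfy $\|a\|\le1$, $|\operatorname{supp}a|\le k^2$ and $|S\cap\operatorname{supp}a|\le L$;
- the *hidden* action $a^\star=\gamma\mathbf 1_S$.

At step $j\in[m]$ it chooses $u_j\in\mathbb R^{d'}$ with $\|u_j\|\le a_j$ and observes an outcome $y_j$ with mean $\omega_j^\top u_j$. If $a$ is ordinary and $a_j>0$, then $y_j\in\{\pm1\}$. Otherwise $y_j$ equals its mean. In the latter case we include every $|y_j|\le\alpha a_j$ in the state space, so that the state space does not depend on $\omega$.

Each of the remaining $H-m-1$ steps has a single action and pays $\frac1{LH}\sum_{j\in S}y_j$. Earlier steps pay nothing. The features are
$$\phi_0=\frac{a}{2k},\qquad\phi_j=\frac{(y_1,\dots,y_{j-1},\,u_j,\,a_{j+1},\dots,a_m)}{2k}\ \ (j\in[m]),\qquad\phi_t=\frac{y}{2k}\ \ (t>m).$$

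**The assumptions hold.** The features have dimension at most $d$ and norm at most $1$. By choosing $a$ to be a coordinate vector, we obtain every coordinate vector divided by $2k$ as a feature. So (1) holds with $B=2k\sqrt d$.

The reward is linear. It is admissible because $|\sum_{j\in S}y_j|\le L$ for ordinary actions, while $k\gamma\alpha=2\epsilon/\kappa\le L$ for the hidden one.

A parameter $(w_1,\dots,w_j,w_u,w_{j+2},\dots,w_m)$ at step $j+1$ has the exact backup
$$(w_1,\dots,w_{j-1},\ w_j\omega_j,\ \|w_u\|,\ w_{j+2},\dots,w_m)$$
at step $j$. For $j=0$ and $j=m$, omit the absent blocks. At later steps the backup is the identity. Hence $\mathcal I=0$, and backups do not increase the Euclidean norm.

The value of a policy is $\kappa\sum_{j\in S}\mathbb E[\omega_j^\top u_j]$. Ordinary actions have $\sum_{j\in S}a_j\le\sqrt L\le\gamma k$. So all values lie in $[-2\epsilon,2\epsilon]$, and the value $2\epsilon$ is attained using $a^\star$.

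**The oracle hides $S$.** For a query $q$ at step $0$, let $U$ index its $k^2$ largest positive entries, or all positive entries if there are fewer. Let $q_U$ be the restriction of $q$ to $U$. The *ideal answer* is $q_U/\|q_U\|$, or $0$ if $U$ is empty.

Suppose $|U\cap S|\le L$. Then the ideal answer is ordinary and is optimal among ordinary actions. Every entry of $q$ outside $U$ is at most $\|q_U\|/k$, so
$$q^\top a^\star\le\gamma(\sqrt L+1)\|q_U\|\le\|q_U\| .$$
The ideal answer is thus a true maximizer, and we let the oracle return it in this case.

Consider the *ideal run*, in which every step-$0$ query receives its ideal answer and that answer is treated as ordinary. Its transcript $\mathcal D$, including the learner's randomness, is independent of $S$. For each query in it,
$$\Pr(|U\cap S|>L)\le\binom{k^2}{L+1}\Big(\frac km\Big)^{L+1}\le\frac1{(L+1)!}\le2^{-L}.$$
So the real and ideal runs can be coupled to agree with probability at least $0.95$.

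Apply the planner to $\mathcal D$, using an arbitrary policy if $\mathcal D$ is inconsistent with $S$. Its output has value at least $\epsilon$ with probability at least $0.85$. Its expected value is therefore at least $0.85\epsilon-0.15\cdot2\epsilon\ge\epsilon/2$.

**The ideal run carries little information.** Let $\bar\omega_j=\mathbb E[\omega_j\mid\mathcal D]$. The likelihood factorizes over $j$, so the $\omega_j$ are independent given $(\mathcal D,S)$. In the evaluation episode, $u_j$ is chosen before any new observation involving $\omega_j$, and $\|u_j\|\le1$. Since $S$ is independent of $\mathcal D$,
$$\frac\epsilon2\le\kappa\,\mathbb E\sum_{j\in S}\|\bar\omega_j\|\le\kappa k\Big(\frac1m\sum_{j=1}^m\mathbb E\|\bar\omega_j\|^2\Big)^{1/2}. \tag{14}$$

We bound the right side by an Assouad-type argument. Let $s$ be the sign of the coordinate $\omega_{j,i}$. Let $p_\pm$ be the laws of $\mathcal D$ given $s=\pm1$ and all other signs. Jensen's inequality and the comparison of Hellinger and KL divergences give
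$$\mathbb E\big(\mathbb E[s\mid\mathcal D]\big)^2\le\mathbb E\,\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\mathbb E\,\frac{\mathrm{KL}(p_+\|p_-)+\mathrm{KL}(p_-\|p_+)}2 .$$

Two $\pm1$ variables with means $x,x'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(x-x')^2$. By the chain rule, the last display is therefore at most
$$\frac{6\alpha^2}{d'}\,\mathbb E\sum_{\text{episodes}}u_{j,i}^2 .$$
In each ideal episode, $\sum_j\|u_j\|^2\le\|a\|^2\le1$. Summing over $(j,i)$ gives
$$\sum_j\mathbb E\|\bar\omega_j\|^2\le6\alpha^4n/d'^2 .$$

Substitute this into (14) and use $\epsilon=\kappa\gamma k\alpha/2$. We obtain
$$n\ge\frac{\gamma^2m\,d'^2}{96\alpha^2}=\Omega\Big(\frac{d^2k^5}{L^4\epsilon^2}\Big)=\Omega\Big(\frac{d^2H^{5/3}}{L^4\epsilon^2}\Big).\qquad∎$$
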